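# Long-Horizon Pricing with Random Elastic Demand: Hardness, and an Approximation Scheme under the Law of Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a seller whose price changes the number of customers by a random additive amount. Prices may react to the observed number of customers, which must remain nonnegative with probability one. The horizon $T$ is written in binary, so there are exponentially many periods as well as exponentially many customer levels.

We prove that the exact problem is EXPTIME-complete, even under the law of demand, that is, when lower prices give stochastically larger changes. Under this law, and provided that some positive revenue can be guaranteed, we nevertheless give a deterministic fully polynomial time approximation scheme. Its running time and the number of price changes of its policy are polynomial in $\log T$, the remaining input size and $1/\epsilon$. Neither the deadline nor the nonnegativity constraint is relaxed. Without the law of demand, the optimal revenue has no such scheme unless FPT = W[1].

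## 1 Introduction

A low price builds up a customer base, and a high price turns it into revenue. Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan [8] studied this trade-off as a computational problem. They solved the multiplicative model in polynomial time, and for the deterministic additive model they proved NP-hardness and gave a fully polynomial time approximation scheme (FPTAS). For the stochastic additive model they obtained an exponential algorithm. We determine the complexity of this remaining model, for adaptive policies and horizons of arbitrary length.

**Problem definition.** There are periods $0,\dots,T-1$, price levels $1,\dots,k$, and $C_0\ge1$ initial customers. In period $t$ the seller observes $C_t$, selects a level $i$, and earns $r_{i,t}C_t$. Here $r_{i,t}\ge0$ is the expected revenue per customer at the best price of level $i$. An *outcome* $\omega\in\{1,\dots,m\}$ is then drawn with probability $p_\omega>0$, independently of the past, and

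$$C_{t+1}=C_t+\Delta_i(\omega),\qquad \Delta_i(\omega)\in\mathbb Z .$$

If the levels come with separate finite distributions, as in [8], we obtain this form by applying their quantile functions to one uniform random variable. Then $m$ is at most the sum of the support sizes.

A policy is *feasible* if $C_0,\dots,C_T\ge0$ with probability one. We assume that a feasible policy exists, and write OPT for the largest expected total revenue of such a policy. The horizon is divided into *seasons*, within which the market, and hence $r_{i,t}$, does not change. All numbers, including the season lengths, are rational and given in binary. One season gives the stationary problem, and seasons of length one give the fully time-dependent problem.

The *law of demand* holds if

$$\Delta_1(\omega)\ge\Delta_2(\omega)\ge\dots\ge\Delta_k(\omega)\qquad\text{for all }\omega .$$

For $m=1$ this is the monotonicity assumption of [8]. An instance is *nondegenerate* if some feasible policy earns positive revenue with probability one. Under the law of demand, it suffices that $r_{1,t}>0$ for some $t$.

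Our reductions specify the numbers $r_i$ directly. They have $r_1=0$, then positive values, then possibly further zeros. Every such sequence arises from reservation prices as in [8]. Let level 1 consist of the price 0. For the positive values, choose breakpoints $\beta_i\ge r_i$ growing so fast that $r_i/\beta_i$ decreases. Let the reservation price be supported on 0 and these breakpoints, and be at least $\beta_i$ with probability $r_i/\beta_i$. Place any remaining levels above this support.

**Previous work.** The FPTAS in [8] is for deterministic demand and takes time polynomial in $T$. The stochastic algorithm in [8] has a running time in which the exponent of $T$ grows with the number of levels and outcomes. Its recursion averages over the realized changes, whereas our prices may react to them.

Halman, Klabjan, Li, Orlin and Simchi-Levi [10] obtain FPTASs for monotone and for convex stochastic dynamic programs with a scalar state by rounding value functions; see also [11]. Related rounding is used for counting knapsack solutions and for sums of random variables [14, 17], and we use it too. These methods handle one period or summand at a time, which in our setting takes exponential time.

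The closest algorithmic result that we know is the FPTAS of Jiang and Zhao [12] for stochastic unbounded min-knapsack. They bundle cheap items and insert early what will be needed later. In their problem the state moves in one direction, costs do not depend on it, and there is no deadline. They list the maximization version as open. Policies that act in blocks also appear in [5, 7, 15], and limited adaptivity is studied in [4, 16].

Regarding hardness, value iteration with a binary horizon is EXPTIME-complete for general Markov decision processes [3]. Haase and Kiefer [9] reduce countdown games and quantified subset sum to cost problems in such processes, and we start from the same two problems. Encoding the states of a countdown game in a single integer is an idea of Arul and Reichert [2]. Our reduction must in addition respect linear revenue and the law of demand.

**Our contribution.** The main result is an FPTAS for nondegenerate instances that obey the law of demand (Theorem 4). Its dependence on the horizon is polylogarithmic, which improves exponentially on period-by-period rounding. The exact problem on the same instances is EXPTIME-complete (Theorem 1), so it has no polynomial time algorithm, whether or not P = NP.

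The difficulty is that one period can be worth a constant fraction of the revenue. Suppose one level adds a customer and earns nothing, and another removes $C_0$ customers and has $r=1$. Then OPT rises from $2C_0$ to $3C_0$ when $T$ goes from $C_0+1$ to $C_0+2$. We therefore cannot simply round time.

Instead we prove that a fixed calendar with polylogarithmically many review dates is nearly as good as reviewing the price in every period (Theorem 2). The proof reorders the outcomes seen by an optimal policy while using exactly the same number of periods. It applies to general monotone rewards, and also gives an FPTAS for stochastic unbounded max-knapsack with explicitly listed size distributions (Corollary 1).

Finally, the law of demand cannot be dropped. Without it, even the stationary problem has no FPTAS unless FPT = W[1] (Theorem 5).

## 2 The stochastic additive model under the law of demand

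This section treats the exact problem first, then the structure of near-optimal policies, and then their computation.

### 2.1 EXPTIME-hardness

A *countdown game* consists of a finite state set $\Sigma$, transitions $(s,d,s')$ with positive integer durations $d$, a starting state $s_0$, and a counter $c_0\ge1$. Numbers are given in binary. In state $s$ with counter $c$, Player 1 names a duration $d\le c$ of some transition leaving $s$. Player 2 selects a transition $(s,d,s')$, and play continues from $(s',c-d)$. Player 1 wins if the counter reaches zero, and loses if she is stuck earlier. Deciding the winner is EXPTIME-complete [13].

Let $L$ bound the number of rounds in any play; $L=c_0$ is always valid. Let $b$ be the number of bits of $c_0$.

We first remove the states. Consider integer vectors with coordinates $\Sigma\cup\{\mathrm{chk},\mathrm{cnt},\mathrm{flag}\}$, and let $u_j$ denote the unit vectors. The *vector game* starts at $v_0=u_{s_0}+c_0u_{\rm cnt}$. In each round Player 1 selects a *move*, which is a set of vectors, and Player 2 adds one of its elements to the current vector. The following moves are always available:

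- for every pair $(s,d)$ occurring in a transition, the set of all $u_{s'}-u_s-du_{\rm cnt}$ with $(s,d,s')$ a transition, together with the *check* $u_{\rm chk}-u_s$;
- the *clearing moves* $\{u_{\rm flag}-au_{\rm cnt}\}$ for $a\in\{0,1,2,4,\dots,2^{b-1}\}$;
- the *pass* $\{0\}$.

The *targets* are the vectors $u_s$ with $s\in\Sigma$, and $u_{\rm chk}+bu_{\rm flag}$.

**Lemma 1.** *If Player 1 wins the countdown game, she can force a target within $L+b$ rounds. Otherwise Player 2 can avoid all targets forever.*

*Proof.* In the first case Player 1 follows her winning strategy. Without a check she reaches some $u_s$. After a check the vector is $u_{\rm chk}+cu_{\rm cnt}$ with $0<c\le c_0$, and $b$ clearing moves lead to the last target.

In the second case Player 2 follows his winning strategy as long as Player 1 passes or plays legal countdown moves. The counter then stays positive. Consider her first deviation.

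- If she names the right state but too large a duration, he picks a transition. The counter is negative forever.
- If she plays a clearing move, he never checks. The flag stays positive and chk stays zero.
- If she names a wrong state, he checks now and at every later opportunity. From then on either chk is at least two, or it is one and some state coordinate is negative.

In no case is a target reached. □

We now build a stationary pricing instance with $T=9(L+b+2)$. By reading vectors as digit strings in a large base, we obtain an integer linear form $v\mapsto[v]$ that is injective on the set of all targets and all vectors reachable within $T$ rounds. Let $A\ge1$ bound its absolute value on this set and on the elements of moves.

Let $n$ be the number of moves. Fix an element $e_i$ of move $i$, and number the moves so that $[e_1]\ge\dots\ge[e_n]$. Let $U$ be a sufficiently large constant multiple of $nA$. We represent vector $v$ at *height* $H$ by $HU+[v]$ customers, and put $C_0=TU+[v_0]$. There are three kinds of levels.

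The *idle level* has change 0 and revenue 0.

The *move level* of move $i$ loses $Z_i$ customers and has revenue $\mathbb E[Z_i]$ per customer. With $\tau=1/(8n)$ and $\alpha_i=(n+1-i)\tau$, its loss is distributed as follows.

| value of $Z_i$ | probability |
|---|---|
| $U-[e_i]$ | $\alpha_i$ |
| $2U-[v]$, for $v$ in move $i$ | $\tau$ in total, shared equally |
| $3U-[e_i]$ | $1-\alpha_i-\tau-\zeta_i$ |
| $9U-[e_i]$ | $\zeta_i$ |

Here $\zeta_i$ is the solution of the linear equation

$$\mathbb E[Z_i(Z_i-8U)]=0. \tag{1}$$

Finally, for every target $v$ and $H\in\{10,\dots,18\}$, a *closing level* loses exactly $F=HU+[v]$ customers and has revenue $(F+8U)/2$ per customer.

**Lemma 2.** *The probabilities above are positive, and the levels can be ordered so that the law of demand holds.*

*Proof.* Dividing (1) by $U^2$ gives

$$\zeta_i=\frac{15-8\alpha_i-3\tau}{24}+O(A/U).$$

Since $\alpha_i,\tau\le1/8$, all probabilities are positive. Moreover $\zeta_{i+1}-\zeta_i=\tau/3+O(A/U)>0$.

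Couple $Z_i$ and $Z_{i+1}$ by their quantiles. Because $\alpha_{i+1}+\tau=\alpha_i$ and $\zeta_{i+1}>\zeta_i$, the coefficient of $U$ in $Z_{i+1}$ is at least that in $Z_i$, and the two coefficients are never both 2. If they differ, then $Z_i\le Z_{i+1}$ because $U>2A$. If they agree, then $Z_i\le Z_{i+1}$ because $[e_i]\ge[e_{i+1}]$. Put the idle level first, and the closing levels last in order of increasing loss. □

**Lemma 3.** *Let $\Phi(x)=x(x+8U)/2$. Then $\mathrm{OPT}\le\Phi(C_0)$, with equality if and only if Player 1 wins the countdown game.*

*Proof.* We have $\Phi(x)-\Phi(x-Z)=xZ-Z(Z-8U)/2$. By (1), the revenue of a move level equals the expected decrease of $\Phi$. The same is true of the idle level. A closing level requires $x\ge F$, and its revenue falls short of the decrease by $(F-8U)(x-F)/2\ge0$. Hence a feasible policy earns at most $\Phi(C_0)$. Equality holds exactly when, with probability one, $C_T=0$ and closing levels are used only at $x=F$.

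Suppose Player 1 wins. By Lemma 1 the seller can reach a target vector at height at least 18. She then passes until the height lies in $\{10,\dots,18\}$, uses the matching closing level, and idles. Every period before idling lowers the height, so $T$ periods suffice.

Suppose Player 2 wins, and fix a feasible policy. With positive probability, every move level used has loss $2U-[v]$, where $v$ is chosen by the strategy of Lemma 1. On such a trajectory, until a closing level is used, the number of customers differs from every $F$. It is also positive, since a move level requires at least $9U-A$ customers. The condition for equality therefore fails. □

**Theorem 1.** *Deciding whether OPT is at least a given number is EXPTIME-complete. If $T$ is given in unary, it is PSPACE-complete. Both hardness results hold for stationary nondegenerate instances that obey the law of demand and have $|\Delta_i(\omega)|\le C_0$.*

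*Proof.* Backward induction takes exponential time. For unary $T$, evaluating it depth first takes polynomial space. The construction above takes polynomial time and has the stated properties, so Lemma 3 with $L=c_0$ gives EXPTIME-hardness.

For unary $T$ we use quantified subset sum. It asks whether $\exists x_1\forall x_2\cdots\ \sum_j a_jx_j=t$, where $x_j\in\{0,1\}$ and the $a_j$ and $t$ are natural numbers. This problem is PSPACE-complete [19]. Let $a=1+\sum_ja_j$. An existential variable becomes a round in which Player 1 chooses between durations $a$ and $a+a_j$. A universal variable becomes a round of duration $a$ in which Player 2 chooses between two states, followed by a forced round of duration $a$ or $a+a_j$.

Let $L$ be the total number of rounds, and put $c_0=La+t$. The counter can vanish only in the last round, so Player 1 wins exactly if the formula is true. Now $T=9(L+b+2)$ is polynomial. □

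### 2.2 Structure of a near-optimal solution

We work with a more general problem, to which pricing is reduced in Section 2.3.

**Definition 1.** *An* additive program *has a state $x\in\mathbb Z$, an initial state $x_0$, a horizon $T\ge2$ divided into $S$ seasons, and actions $1,\dots,k$ that are always available. Action $i$ earns $g_i(x)$ and adds the integer $D_i(\omega)$ to the state. The $g_i$ are nonnegative, nondecreasing step functions, listed explicitly for each season. For all $i$ and $\omega$,*

$$D_1(\omega)\ge0\qquad\text{and}\qquad Y_i(\omega):=D_1(\omega)-D_i(\omega)\ge0. \tag{2}$$

Let $V_t(x)$ be the optimal expected reward from period $t$ onward. It is nondecreasing in $x$. Let $\bar V\ge1$ be an upper bound on $T$ times the largest reward. Let $K$ bound the number of pairs $(i,v)$ in one season such that $v$ is a value of $g_i$. For a function $Z$ of the outcome, $Z^{(n)}$ denotes a sum of $n$ independent copies.

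A *block* is an interval of $h$ periods within one season, where $h$ is a power of two. To *play* $(i,\ell)$ in a block is to use action $i$ for $\ell$ periods and action 1 for the rest, where $\ell\in\{1,2,4,\dots,h\}$. If the block starts in state $x$ and has outcomes $\omega_1,\omega_2,\dots$, then by (2) it earns at least its *credit*

$$\ell\, g_i\big(x-Y_i(\omega_1)-\dots-Y_i(\omega_{\ell-1})\big).$$

The dynamic programming operator for maximizing credit is

$$(\mathcal A_hf)(x)=\max_{i,\ell}\Big\{\ell\,\mathbb E\, g_i\big(x-Y_i^{(\ell-1)}\big)+\mathbb E f\big(x+D_i^{(\ell)}+D_1^{(h-\ell)}\big)\Big\}, \tag{3}$$

where the last two sums are independent. Note that $\mathcal A_1$ is the ordinary Bellman operator.

Fix an integer $q\ge4$ and $\delta\in(0,1)$, and set

$$\Lambda=8\lceil\log_2(2KmT\bar V/\delta)\rceil,\qquad J=4Kq^2m\Lambda,\qquad M=2q\big(K+1+KJ\lceil\log_2T\rceil\big).$$

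The next lemma shows that the first half of what remains of a season can be played in long blocks.

**Lemma 4.** *Suppose that $n$ periods of the current season remain at time $t$. Let $h$ be a power of two with $Mh\le n$, and let $N$ be a positive integer with $Nh\le n/2$. Then, in every state,*

$$\mathcal A_h^N\,V_{t+Nh}\ \ge\ (1-3/q)\,V_t-\delta .$$

*Proof.* We couple two processes that start in the same state. The *guide* follows a deterministic optimal policy for $n$ steps and then receives $V_{t+n}$. The *seller* plays $N$ blocks, for which she receives their credits. She then plays $n-Nh$ single periods and receives $V_{t+n}$. Her decisions will depend only on her past outcomes and on independent randomness, so her expected total is at most $\mathcal A_h^NV_{t+Nh}$. The guide will read the seller's outcomes in a different order.

*Rounds.* A step of the guide has *class* $(i,v)$ if it uses action $i$ and earns $v$. The successive steps of each class are grouped into *rounds*. Round $j=1,2,\dots$ has length

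$$\min\{h,\,2^{\lfloor (j-1)/J\rfloor}\}.$$

It is *skipped* if $q$ divides $j$, and *played* otherwise. As $q$ divides $J$, each class has two properties.

(a) Each skipped round is directly preceded by $q-1$ played rounds of the same length.

(b) Before a round of length $\ell\ge2$ opens, at least $J\ell/(2q)$ steps have been taken in skipped rounds.

*First stage.* We keep one queue of unread outcomes for each class, and one common queue.

When the guide is about to open a played round of class $(i,v)$ and length $\ell$, the seller plays the block $(i,\ell)$. Its first $\ell$ outcomes enter the class queue, and the others enter the common queue. Every step of a played round reads and removes the first outcome in its class queue.

Every step of a skipped round reads and removes the first outcome in the common queue. If that queue is empty, the seller first refills it by playing the block $(1,h)$.

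The stage ends just before the step that would require block number $N+1$. Such a step occurs, since at most $Nh\le n/2$ outcomes can be read before it.

Let $Q$ be the number of unread outcomes at the end of the stage. Each class queue holds at most $h$ of them. The common queue holds at most $h$ from its last refill, and at most $h$ for each played round shorter than $h$. There are at most $KJ\log_2h$ such rounds. Hence $Q\le Mh/(2q)\le n/(2q)$.

*Second stage.* The guide has $R=n-Nh+Q\ge n/2$ steps left. Assign the $Q$ unread outcomes to distinct steps among these by a uniformly random injection. At each of the other $n-Nh$ steps, the seller plays the guide's action for one period, and the guide reads its outcome. Thus both processes use exactly $n$ periods.

Which outcome is read next never depends on the value of an unread outcome. Consequently the guide sees independent outcomes with law $p$, and its expected total is $V_t$. Given its history in the first stage, the unread outcomes are also independent with law $p$. The second-stage sequence has this same law for every injection. Hence the injection is still uniform given the guide's entire trajectory.

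*Comparing the states.* For a given class, let $f$ be the number of its skipped steps so far. Let $F_\omega$ be the number of these with outcome $\omega$. Call a list of outcomes *covered* by the class if it contains each $\omega$ at most $F_\omega$ times.

Let $X$ and $x$ be the states of the seller and the guide. In the first stage, an outcome read in a played round contributes 0 to $X-x$, and one read in a skipped round of action $i$ contributes $Y_i$. An unread outcome contributes $D_1\ge0$ if it is in the common queue, and $D_i\ge-Y_i$ if it is in a class queue. Therefore

$$X-x\ \ge\sum_{\text{classes }(i,v)}\Big(\sum_\omega F_\omega Y_i(\omega)-\sum_{\omega\text{ in the class queue}}Y_i(\omega)\Big). \tag{4}$$

This inequality remains true in the second stage, with its right side frozen at the end of the first. Indeed, when a stored outcome is read under action $j$, its contribution becomes $D_1-D_j\ge0$ or $D_i-D_j\ge-Y_i$, respectively. In particular, $X\ge x$ whenever every class queue in (4) is covered by its class.

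*Typical trajectories.* Let $R_\omega$ count the occurrences of $\omega$ in the guide's second stage. Let $\mathcal E$ be the event that

$$fp_\omega\le\Lambda(F_\omega+1)\quad\text{for all classes and all }\omega,\text{ throughout the first stage}, \tag{5}$$

$$R_\omega\le2Rp_\omega+\Lambda\quad\text{for all }\omega. \tag{6}$$

This event depends only on the guide's trajectory.

The skipped outcomes of a class form an initial segment of an independent sequence with law $p$. For fixed $f$, a violation of (5) requires $fp_\omega>\Lambda$ and $F_\omega<fp_\omega/2$. By Chernoff's bound, this has probability at most $e^{-\Lambda/8}$. Given the first stage, $\mathbb E\,e^{R_\omega}\le e^{2Rp_\omega}$, so (6) fails for a given $\omega$ with probability at most $e^{-\Lambda}$. Thus

$$\Pr[\text{not }\mathcal E]\le 2KmTe^{-\Lambda/8}\le\delta/\bar V. \tag{7}$$

Moreover, if (5) holds and a class is in a round of length $\ell\ge2$, then (b) gives

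$$\sum_\omega\frac{\ell p_\omega}{F_\omega+1}\le\frac{m\Lambda\ell}{f}\le\frac{2qm\Lambda}{J}=\frac1{2qK}. \tag{8}$$

*Rewards in the first stage.* Condition on a history of the guide at which (5) holds and a played round of class $(i,v)$ and length $\ell$ is about to open. The queue of this class is empty. Consider the first $\ell-1$ outcomes of the new block, and the queues of the other classes. Each of these lists is empty or belongs to a round of length at least two.

By Markov's inequality and (8), all these lists are covered by their classes with probability at least $1-1/q$. In that case (4) shows that the credit of the block is at least $\ell g_i(x)=\ell v$.

By (a), the sum of $\ell v$ over all opened played rounds is at least $1-1/q$ times the guide's first-stage reward. Summing over the possible opening times gives

$$\mathbb E[\text{seller's credits}]\ge(1-1/q)^2\;\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{guide's first-stage reward}]. \tag{9}$$

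*Rewards in the second stage.* Condition on an entire trajectory of the guide in $\mathcal E$. Each stored outcome is then the outcome of a uniformly random second-stage step. By (6), a nonempty class queue from a round of length $\ell$ contains $\omega$ at most

$$\ell R_\omega/R\le2\ell p_\omega+2\Lambda/M$$

times in expectation. By Markov's inequality and (8), it fails to be covered with probability at most $1/(qK)+2m\Lambda/M\le2/(qK)$. So $X\ge x$ holds throughout the second stage with probability at least $1-2/q$.

Any given step receives a stored outcome with probability $Q/R\le1/q$. Hence each second-stage reward of the guide, including the terminal one, is matched by the seller with conditional probability at least $1-3/q$.

Together with (9), the seller's expected total is at least $(1-3/q)\,\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{guide's total}]$. The guide's total is at most $\bar V$, so (7) finishes the proof. □

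Repeated use of the lemma yields a calendar that can be fixed in advance.

**Theorem 2.** *For every additive program and $\epsilon,\delta\in(0,1)$, the horizon can be partitioned into $B$ blocks such that the best policy that plays these blocks has expected credit at least $(1-\epsilon)V_0(x)-\delta$ from every state $x$. Both $B$ and the time needed to find the partition are polynomial in $S$, $K$, $m$, $\log(T\bar V/\delta)$ and $1/\epsilon$.*

*Proof.* Let $P=2S\lceil\log_2T\rceil$. Use Lemma 4 with $q=\lceil3P/\epsilon\rceil$ and with $\delta/P$ in place of $\delta$.

While $n\ge M$ periods of a season remain, let $h$ be the largest power of two with $Mh\le n$, and append $N=\lfloor n/(2h)\rfloor$ blocks of length $h$. Then $N<M$ and $Nh\ge n/2-h\ge n/3$. Once fewer than $M$ periods remain, use blocks of length one, which lose nothing. The lemma is applied at most $P$ times, and $B\le M(P+S)$.

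The operators $\mathcal A_h$ are monotone and satisfy $\mathcal A_h(\alpha f-\beta)\ge\alpha\mathcal A_hf-\beta$ for $0\le\alpha\le1$. Their composition along the calendar, applied to $V_T=0$, is therefore at least $(1-3/q)^PV_0-\delta\ge(1-\epsilon)V_0-\delta$. □

### 2.3 A fully polynomial time approximation scheme

To evaluate (3), we need the laws of sums of exponentially many terms. A finitely supported nonnegative measure $\tilde\mu$ is a *$(\gamma,\delta)$-estimate* of a finitely supported measure $\mu$ if

$$(1-\gamma)\,\mu[z,\infty)-\delta\le\tilde\mu[z,\infty)\le\mu[z,\infty)\qquad\text{for all }z.$$

Integrating over level sets shows that every nondecreasing $f$ with values in $[0,\bar V]$ satisfies

$$(1-\gamma)\int f\,d\mu-\delta\bar V\le\int f\,d\tilde\mu\le\int f\,d\mu. \tag{10}$$

For measures of mass at most one, both errors add under convolution. Under sums of measures, only the additive errors add. To *round* such a measure, we round its tail down to the grid $\{0\}\cup\{\delta(1+\gamma)^j:j\ge0\}$. This gives a $(\gamma,\delta)$-estimate with $O(1+\gamma^{-1}\log(1/\delta))$ atoms.

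Repeated squaring would double the relative error at every step. We work with the outcome counts instead.

**Lemma 5.** *Given an integer-valued function $Z$ of the outcome and a number $n$, a $(\gamma,\delta)$-estimate of the law of $Z^{(n)}$ can be computed in time polynomial in the size of $Z$ and $p$, $\log n$, $1/\gamma$ and $\log(1/\delta)$.*

*Proof.* Assume $n\ge1$ and $\gamma\le1/10$. It suffices to achieve errors $O(m\gamma)$ and $(n+2)^{O(m)}\delta$, since the parameters can then be rescaled. By renumbering and shifting, assume $p_m\ge1/m$ and $Z(m)=0$.

Let $\psi_\omega$ be the Poisson mass function with mean $np_\omega$. A vector of outcome counts $(\nu_1,\dots,\nu_m)$ with sum $n$ has probability

$$a\prod_\omega\psi_\omega(\nu_\omega),\qquad\text{where } a=n!\,e^n/n^n\le e\sqrt n .$$

Put $W=\lceil\sqrt{n\lceil\log_2(2m/\delta)\rceil}\,\rceil$ and $w=\lfloor\gamma n/(m^3W)\rfloor$. If $w=0$, then $n$ is polynomially bounded. In that case we convolve $n$ times, rounding with parameters $(\gamma/n,\delta/n)$ each time. So assume $w\ge1$. Then $w\le W\le\gamma n/m^3$.

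By Hoeffding's inequality, we lose mass at most $\delta$ by requiring $|\nu_\omega-np_\omega|\le W$ for all $\omega<m$. Divide each of these ranges into cells according to $j_\omega=\lfloor\nu_\omega/w\rfloor$. Each range has $O(W/w)$ cells, which is polynomially many.

Let $s=\sum_{\omega<m}j_\omega$. The numbers $\nu_m$ and $n-ws$ differ by at most $mw$, and both lie within $2mW$ of $np_m$. In that range,

$$\frac{\psi_m(\nu)}{\psi_m(\nu+1)}=\frac{\nu+1}{np_m}=e^{O(m^2W/n)}.$$

Hence $\psi_m(\nu_m)=e^{O(\gamma)}\psi_m(n-ws)$.

Let $\mu_{\omega,j}$ put mass $\psi_\omega(\nu)$ at $\nu Z(\omega)$ for each $\nu$ in cell $j$. Let $\sigma_{0,0}$ be the unit mass at zero, let $\sigma_{0,s}=0$ for $s\ne0$, and define

$$\sigma_{\omega,s}=\sum_j\sigma_{\omega-1,s-j}*\mu_{\omega,j}.$$

Up to a factor $e^{O(\gamma)}$ and the discarded mass, the law of $Z^{(n)}$ is $\sum_sa\,\psi_m(n-ws)\,\sigma_{m-1,s}$. The recursion has depth $m-1$ and involves polynomially many nonzero measures, each of mass at most one. We evaluate it on estimates and round each result. At the end we multiply by $1-O(\gamma)$ to obtain a lower estimate.

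It remains to estimate the weights and the measures $\mu_{\omega,j}$. The numbers $\ln a$ and $\ln\psi_\omega(\nu)$ can be computed within $\gamma$. For this we use exact factorials for arguments up to $1/\gamma$, and Stirling's formula above that.

On either side of the mode, $\max\{\ln\psi_\omega,\ln\delta\}$ is monotone. Bisect an interval whenever the computed values at its ends differ by more than $3\gamma$. At each of $O(\log(n+W))$ depths, $O(\gamma^{-1}\log(1/\delta))$ intervals are split. We obtain a step function with polynomially many steps that lies between $(1-O(\gamma))\psi_\omega-\delta$ and $\psi_\omega$. The tails of the corresponding measures can be evaluated exactly, so they can be rounded by binary search. The accumulated errors are $O(m\gamma)$ and $(n+2)^{O(m)}\delta$. □

**Theorem 3.** *Given an additive program and $\epsilon,\delta\in(0,1)$, a deterministic algorithm finds a calendar of blocks, a policy for it, and a number $\tilde V\ge(1-\epsilon)V_0(x_0)-\delta$ such that the policy earns at least $\tilde V$ in expectation. The running time is polynomial in the binary input size, $1/\epsilon$ and $\log(1/\delta)$.*

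*Proof.* Take the calendar of Theorem 2 for $\epsilon/2$ and $\delta/2$, with blocks $0,\dots,B-1$. Put $\gamma=\epsilon/(4B)$ and $\delta'=\delta/(6B\bar V)$. By Lemma 5 we can compute $(\gamma,\delta')$-estimates of the laws of $-Y_i^{(\ell-1)}$ and $D_i^{(\ell)}+D_1^{(h-\ell)}$ for all $i$, $\ell$ and $h$.

Set $W_B=0$. Given $W_{b+1}$, evaluate (3) for block $b$ with these estimates. The result is a nondecreasing step function with polynomially many steps. Record a maximizing pair $(i,\ell)$ on each interval between the breakpoints of the competing functions. Then round the values down to $\{0\}\cup\{\delta'(1+\gamma)^j:j\ge0\}$ to obtain $W_b$.

The function $W_b$ has $O(\gamma^{-1}\log(\bar V/\delta'))$ steps, so all descriptions keep polynomial size. By (10),

$$W_b\ge(1-2\gamma)\,\mathcal A_hW_{b+1}-3\bar V\delta'.$$

Hence $\tilde V=W_0(x_0)$ has the required size.

Again by (10), $W_b(x)$ is at most the expected credit of the recorded pair plus the expected value of $W_{b+1}$ after the block. By backward induction, the recorded policy earns at least $W_b(x)$ from state $x$ at the start of block $b$. □

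We can now return to pricing.

**Theorem 4.** *Suppose the law of demand holds, and let $\epsilon,\delta\in(0,1)$. A deterministic algorithm computes a feasible policy and a number $\tilde V\ge(1-\epsilon)\mathrm{OPT}-\delta$ such that the policy has expected revenue at least $\tilde V$. The running time and the number of price changes on every trajectory are polynomial in the binary input size, $1/\epsilon$ and $\log(1/\delta)$. In particular, nondegenerate instances that obey the law of demand admit an FPTAS.*

*Proof.* The case $T=1$ is trivial. Otherwise define

$$c=\max\{0,-\min_\omega\Delta_1(\omega)\},\qquad x_t=C_t-c(T-t),\qquad D_i=\Delta_i+c .$$

Then $x_{t+1}=x_t+D_i(\omega)$, and (2) holds.

A policy is feasible if and only if all $x_t$ are nonnegative with probability one. Sufficiency is clear, and so is necessity for $c=0$. If $c>0$, one outcome loses at least $c$ customers under every level. So $x_t<0$ implies $C_T<0$ with positive probability. Feasibility therefore means that $x_0\ge0$ and that level $i$ is used only when

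$$x_t\ge\theta_i:=\max\{0,-\min_\omega D_i(\omega)\}.$$

Note that $\theta_1=0$.

Take the integer grid that starts with $0,1$ and in which each $y\ge1$ is followed by $\lceil(1+\epsilon)y\rceil$. Stop once it exceeds both $T$ and $x_0+T\max_\omega D_1(\omega)$. Let $\langle y\rangle$ denote $y$ rounded down to this grid, and put

$$g_{i,t}(x)=\begin{cases}r_{i,t}\big(\langle x\rangle+c\langle T-t\rangle\big)&\text{if }x\ge\theta_i,\\ 0&\text{otherwise.}\end{cases}$$

Split the seasons wherever $\langle T-t\rangle$ changes. This gives an additive program of polynomial size. Wherever level $i$ is allowed, $g_{i,t}$ is at most the true revenue. Moreover $V_0(x_0)\ge\mathrm{OPT}/(1+\epsilon)$.

Apply Theorem 3, and carry out a block $(i,\ell)$ with one modification: as soon as $x_t<\theta_i$, use level 1 for the rest of the block. The resulting policy is feasible.

If the credit of a block is positive, then $x_t\ge\theta_i$ in each of its first $\ell$ periods, so the modification has no effect and the credit is earned. In all cases, the modification can only raise the final state of the block. The functions $W_b$ are nondecreasing, so the backward induction in Theorem 3 still gives expected revenue at least $\tilde V$. Each block causes at most two price changes. Halving $\epsilon$ proves the first claim.

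In a nondegenerate instance, OPT is at least the smallest positive $r_{i,t}$, say $r_{\min}$. Running the algorithm with $\epsilon/2$ and $\delta=\epsilon\min\{1,r_{\min}\}/2$ gives the FPTAS. □

The proof uses the law of demand only through $\Delta_1\ge\Delta_i$. It needs no bound on the changes in terms of $C_0$.

Theorem 3 also applies to *stochastic unbounded max-knapsack*. Each item type has unlimited supply, a value $v_i\ge0$, and a random positive integer size $Z_i$ that is revealed on insertion. Items are inserted adaptively into a knapsack of capacity $C$. The process ends at the first overflow, and the overflowing item earns nothing.

**Corollary 1.** *Stochastic unbounded max-knapsack with explicitly listed size distributions admits an FPTAS. This remains true with a bound, given in binary, on the number of insertions.*

*Proof.* Let the state be the remaining capacity. Let action 1 do nothing, and give item type $i$ the change $-Z_i$ and the reward $g_i(x)=v_i\Pr[Z_i\le x]$. The horizon is the bound on insertions, or $C$ if there is none. The optimum is at least $\max_ig_i(C)$, and it is zero if this number is zero. So the additive error in Theorem 3 can be absorbed. □

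## 3 The stochastic additive model without the law of demand

We now allow arbitrary distributions for the levels. Deciding how long to grow the customer base can then encode a hard search problem.

In $\kappa$-SUM we are given $\kappa$ lists of $n$ nonnegative integers $a_{j,i}$ and a target $t\ge0$, all in binary. The question is whether one number can be chosen from each list so that the sum is $t$. An algorithm with running time $f(\kappa)$ times a polynomial would imply FPT = W[1]. This follows from the W[1]-hardness of subset sum parameterized by the size of the subset [6], using color coding [1] to pass to lists.

A *circuit* is a sequence of real functions $\phi_1,\dots,\phi_L$ with $\phi_1(w)=w$ and $\phi_2(w)=-w$. For $l\ge3$, the function $\phi_l$ is a maximum of *terms*

$$\min\{\phi_{l'}+a',\ \phi_{l''}+a''\},\qquad l',l''<l,\quad a',a''\in\mathbb Z .$$

Short circuits can fold the line many times, an effect familiar from deep networks [18].

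**Lemma 6.** *From an instance of $\kappa$-SUM one can construct in polynomial time a circuit with $L=4\kappa+3$ and an integer $W$ with the following properties. For a yes-instance, $\phi_L(w)\ge0$ for some integer $0\le w\le W$. For a no-instance, $\phi_L(w)<-2L$ for all $w$.*

*Proof.* Take a number $a$ larger than the sum of all entries. Add $a$ to every entry and $\kappa a$ to $t$. Afterwards, a signed sum $\sum_j\pm a_{j,i_j}$ can equal $\pm t$ only if all its signs agree. With the new numbers, let $B=8(n+t+\sum_{j,i}a_{j,i})$ and

$$G_j=\{iB^{\kappa+1-j}+a_{j,i}:1\le i\le n\},\qquad G'_j=\{iB^{\kappa+1-j}:1\le i\le n\},$$

except that $t$ is added to every element of $G'_\kappa$. Define

$$y_0=y_0'=w,\qquad y_j=\operatorname{dist}(y_{j-1},G_j),\qquad y'_j=\operatorname{dist}(y'_{j-1},G'_j).$$

For a set $G=\{z_1<\dots<z_n\}$ we have

$$-\operatorname{dist}(y,G)=\max_i\min\{y-z_i,\,z_i-y\},$$

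$$\operatorname{dist}(y,G)=\max\big\{z_1-y,\ y-z_n,\ \max_{i<n}\min\{y-z_i,\,z_{i+1}-y\}\big\}.$$

Hence the functions $\pm w$, $\pm y_j$, $\pm y_j'$ and $\phi_L=\min\{-y_\kappa,-y'_\kappa\}$ form a circuit of the stated length.

Given a solution $(i_j)$, let $w=t+\sum_ji_jB^{\kappa+1-j}$. This is the sum of the elements with index $i_j$ in the sets $G_j$, and likewise in the sets $G'_j$. In either sum, the summands after the $j$th add up to at most $B^{\kappa+1-j}/4$. This is less than half of any gap in the $j$th set. So each distance operation removes one summand, and $y_\kappa=y'_\kappa=0$.

Conversely, every $w$ is at distance $y_\kappa$ from a signed sum with one element from each $G_j$. It is at distance $y'_\kappa$ from such a sum for the sets $G_j'$. If the two sums coincide, reduction modulo $B$ gives $\sum_j\pm a_{j,i_j}=\pm t$, and we have a yes-instance. For a no-instance they are therefore distinct integers, and $\phi_L(w)\le-1/2$.

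Finally, multiply all sets by $4L+2$, and let $W$ be the sum of the largest elements of the scaled sets $G_j$. □

We turn the circuit into an auxiliary decision problem with horizon $T=W+L$. Its state consists of an integer *height* $H\ge0$ and an integer *offset* $o$, starting at $(L,0)$. Idling is always possible. Every other action has a *rank* $l$ and requires $H\ge l$. Let $p=1/(L+1)^2$.

| action | rank | effect | bonus |
|---|---|---|---|
| slow climb | $L$ | offset $+1$ | 0 |
| fast climb | $L+1$ | offset $+2$ | 0 |
| a term of $\phi_l$ | $l$ | add $(l'-l,a')$ or $(l''-l,a'')$ to the state, each with probability $1/2$ | 0 |
| jump | 2 | height $+(L-1)$ with probability $p$, otherwise $-2$ | 0 |
| small prize | 1 | height $-1$ | $p$ |
| large prize | $L+1$ | height $-(L+1)$ | 1 |

At height exactly 1, the small prize also requires $o\ge0$. At height exactly $L+1$, the large prize also requires $o\ge2(T-L)$.

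Idling and climbing pay nothing. Let $\Phi(H)=3(L+2)H^2$. Any other action, with rank $l$ and random height decrease $d$, pays

$$\frac Hl\Big(\Phi(l)-\mathbb E\,\Phi(l-d)+\text{bonus}\Big).$$

This amount is positive.

**Lemma 7.** *The value of the auxiliary problem is at least $\Phi(L)+p$ for a yes-instance, and at most $\Phi(L)+p(1-2^{-L})$ for a no-instance.*

*Proof.* Define the *gain* of an action as its payment minus the expected decrease of $\Phi$. The expected total payment equals $\Phi(L)-\mathbb E\,\Phi(H_T)$ plus the expected total gain. Idling and climbing have gain zero. A paying action has gain

$$\frac Hl\cdot\text{bonus}-3(L+2)\Big(\frac Hl-1\Big)\mathbb E[d^2].$$

For $H=l$ this is the bonus. For $H>l$ it is at most $-2$, because $|d|\ge1$ and $1-l/H\ge1/(L+2)$.

For a yes-instance, climb slowly $w$ times, with $w$ from Lemma 6. At each height $l\ge3$, choose a term that attains $\phi_l(w)$. Write the offset as $w+s$. Then $\phi_l(w)+s\ge0$ is preserved in both branches.

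At height 1 this says $o\ge0$, and we take the small prize. At height 2 it says $s\ge w$, and we jump. After a successful jump at most $w+L-1$ periods have passed. We climb fast $T-w-L$ times, reach an offset of at least $2(T-L)$, and take the large prize in time. The final height is always zero, and the expected gain is $p$.

For a no-instance, we bound the largest expected gain. A positive gain leads to height zero, where only idling is possible. So future gains never total more than 1, and an action with gain at most $-2$ is worse than idling forever. We may thus assume that the policy is deterministic and uses paying actions only at $H=l$.

Such a policy first makes some number $w$ of slow climbs. Once it leaves height $L$, it can climb again only after a successful jump. At the start of the descent, $\phi_l(w)+s<-2L$ holds with $l=L$ and $s=0$. Every term has a branch that preserves this inequality. With probability at least $2^{-L}$, it therefore holds until the policy stops descending or reaches height 1 or 2.

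At height 1 the inequality excludes the small prize. At height 2 it gives $s<w-2L$. Since at least $w$ periods have passed, the offset can then never exceed $w+s+2(T-w)<2(T-L)$, which excludes the large prize. On every other descent, the conditional expected gain is at most $p$. □

**Theorem 5.** *Unless FPT = W[1], the optimal revenue admits no FPTAS when the law of demand is dropped and $T$ is given in binary. This holds for stationary nondegenerate instances with $|\Delta_i(\omega)|\le2C_0$.*

*Proof.* Let $A$ be $T$ times the largest absolute offset change, so that $|o|\le A$ throughout and $A\ge2T$. For $U>2A$, represent the state $(H,o)$ by $C=HU+A+o$ customers. Each non-idle action is then allowed exactly when $C\ge\theta$ for some threshold $\theta$. This threshold is $U+A$ for the small prize, $(L+1)U+A+2(T-L)$ for the large prize, and $lU$ for every other action of rank $l$. No action loses more than $\theta$ customers.

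Create an idle level, and one level for each other action. With probability $1-\rho$, this level changes $C$ as the action does. With the *exceptional* probability $\rho$, it loses $\theta$ customers. Since idling is available, a feasible policy can use the level exactly when $C\ge\theta$. Its revenue per customer is the action's payment at height $l$, divided by $lU$. The instance has the properties stated in the theorem.

Let $b=\Phi(L+1)+1$. Every revenue coefficient is at most $b/U$. Until an exceptional outcome occurs, the two problems have the same transitions and allowed actions, and their total payments differ by at most $2TAb/U$. An exceptional outcome occurs with probability at most $T\rho$. We always have $C\le(L+1)(T+1)U$, so the total revenue in either problem is at most $bT(L+1)(T+1)$.

Put $g=p2^{-L}$. By these bounds we can choose $U$ and $1/\rho$ with polynomially many bits such that the two optimal values differ by at most $g/4$. By Lemma 7,

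$$\mathrm{OPT}\ge\Phi(L)+p-g/4\quad\text{for a yes-instance},$$

$$\mathrm{OPT}\le\Phi(L)+p-3g/4\quad\text{for a no-instance}.$$

For $\epsilon=g/(4b)$, any number between $(1-\epsilon)\mathrm{OPT}$ and OPT distinguishes the two cases. Since $1/\epsilon=2^{O(\kappa)}$, an FPTAS would decide $\kappa$-SUM in time $2^{O(\kappa)}$ times a polynomial. □
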